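# Byzantine-Resilient Decentralized Bandits Without a Bound on the Number of Byzantine Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized bandit algorithms that resist Byzantine agents usually rely on a known bound on how many neighbors may lie, and they are analyzed for rewards that are independent across agents. We drop both assumptions. Rewards are Bernoulli with an arbitrary unknown joint law across agents, and any number of agents may be Byzantine. The Byzantine agents see the whole past and the current rewards, but not the coins that normal agents toss in the current round. We show that a normal agent can beat the single-agent Lai–Robbins constant if and only if its reward on some suboptimal arm is statistically dependent on the rewards of its normal neighbors. Independence is therefore the worst case. The gain comes from secret random audits of the neighbors' reports. Among protocols that never leave an agent asymptotically worse off than alone, we determine the optimal coefficient of $\log T$ in the network regret for every directed graph, joint law and Byzantine set. If $h$ normal agents form a clique and see identical rewards on $M$ arms, then together they pay one single-agent regret plus at most $2(M-1)(h-1)\log T$, to leading order, however many agents are Byzantine.

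## 1 Introduction

A learner in a stochastic multi-armed bandit (MAB) must sample inferior arms until it has enough evidence to discard them. Lai and Robbins [3] showed that this costs regret $(\Lambda+o(1))\log T$ over $T$ rounds, for an explicit constant $\Lambda$ that depends on the instance. UCB1 [4] attains the logarithmic order, and KL-UCB [5] attains the constant for Bernoulli rewards.

Agents on a network can share this cost, provided they can believe one another. Zhu, Koppel, Velasquez and Liu [1] studied directed networks in which each agent has at most $f$ Byzantine neighbors, whose messages are arbitrary. Their algorithm trims the $f$ highest and $f$ lowest reports, and their bound on the network regret improves on UCB1 when every agent has at least $3f+1$ neighbors. They identify the need to know $f$ as a limitation. The later algorithm of Hu, Wang and Chen [2] has a speedup that grows with the neighborhood size, and it needs a known Byzantine fraction below one half.

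The model of [1] has a second feature that seems to have gone unexamined. It fixes a common mean for each arm but says nothing about the joint law of different agents' rewards. Independence across agents enters only in the analysis. Yet the agents in its examples advertise to the same user or act in linked markets, so dependence is to be expected. Dependence ordinarily makes pooled samples less useful. It also lets an agent test a neighbor's report against its own observation. This suggests the following question:

> *If nothing is known about the number of Byzantine agents, for which joint reward laws can cooperation outperform a single agent, and by how much?*

We answer both parts for Bernoulli rewards. Specifically, we

- show that an agent can gain exactly when its reward is dependent on those of its normal neighbors, and give one algorithm under which all such agents gain against every attack;
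- determine the optimal network regret constant on every directed graph;
- show that, when the normal agents form a clique with identical rewards, a turn-taking rule is within a factor 3 of optimal for all Byzantine sets and attacks at once;
- prove that every gain disappears if the Byzantine agents also see the current round's coins.

Related work is discussed in Appendix A.

## 2 Multi-agent Multi-armed Bandits

The agents $\mathcal V=\{1,\dots,N\}$ are the vertices of a directed graph $\mathbb G$. Agent $i$ receives messages from its set of neighbors $\mathcal N_i$. It knows $N$, its own label and those of its neighbors. The agents are split into a normal set $\mathcal H$ and a Byzantine set $\mathcal F$. The split is unknown and unrestricted.

There are $M\ge2$ arms. An *instance* assigns to each arm $k$ a law $P_k$ on $\{0,1\}^N$ whose coordinates all have mean $\mu_k\in(0,1)$. The vectors $(X_{i,k}(t))_{i\in\mathcal V}\sim P_k$ are independent over arms $k$ and times $t$. We assume that the best arm is unique, and in the analysis we call it arm 1. Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version, and set
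$$\Delta_k=\mu_1-\mu_k,\qquad d_k=\mathrm{kl}(\mu_k,\mu_1),\qquad \Lambda=\sum_{k\ne1}\Delta_k/d_k .$$

In round $t$, each normal agent $i$ draws a fresh private coin, uniform on $[0,1]$. It selects an arm $a_i(t)$ from this coin and its history, and observes $X_{i,a_i(t)}(t)$. All agents then send messages simultaneously. We place no limit on message size.

The Byzantine agents collude. Their messages in round $t$ may depend on the instance, on everything that happened before round $t$, and on all rewards of all arms in round $t$. Given this information, the messages are independent of the normal agents' round-$t$ coins. We call such a strategy an *attack*. In the *silent* attack they send nothing.

Let $n_{i,k}(T)$ count agent $i$'s pulls of arm $k$ up to time $T$. The individual and network regrets are
$$R_i(T)=\sum_{k\neq1}\Delta_k\,\mathbf E\,n_{i,k}(T),\qquad R(T)=\sum_{i\in\mathcal H}R_i(T).$$
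Following the aim of [1], we require that cooperation never hurt. A protocol is **safe** if, for every instance, every $\mathcal F$ and every attack,
$$\limsup_{T\to\infty}\frac{\mathbf E\,n_{i,k}(T)}{\log T}\le\frac1{d_k}\qquad\text{for all } i\in\mathcal H \text{ and all suboptimal } k. \tag{1}$$
Running KL-UCB and ignoring all messages is safe [5].

We say that a normal agent $i$ is **linked on arm $k$** if $X_{i,k}(t)$ is not independent of the vector $(X_{j,k}(t))_{j\in\mathcal N_i\cap\mathcal H}$.

**Example 1 (A Shared Customer).** Suppose the same customer visits all $N$ firms in round $t$, and each firm shows one category of advertisement. If clicks are determined by the customer's interests, the firms have identical rewards. If clicks are noisy, the rewards are dependent but not identical. A firm does not see which advertisement another firm is currently showing.

## 3 Byzantine-Resilient Collaborative Auditing

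The algorithm rests on two ideas.

**(i) Secret Audits.** Suppose rewards are identical, and a neighbor pulls arm $k$ repeatedly and reports each outcome. To understate the mean by $\Delta$, it must falsify a fraction $\Delta$ of its reports. An agent that pulls the same arm at unpredictable times detects this, with probability $1-1/T$, after about $\Delta^{-1}\log T$ pulls. Estimating the mean alone takes order $\Delta^{-2}\log T$ pulls.

**(ii) Audit Divergence.** Under general dependence, a single mismatch proves nothing. Instead, we measure how far the observations are from anything that a good arm and lying neighbors could produce.

A *record* is a pair $(v,z)$. Here $v\in\{0,1,\bot\}$ is the agent's own reward on the arm under test, $z$ is a vector of neighbors' reports in $\{0,1,\bot\}$, and $\bot$ means "not pulled". Let $Q$ be a law of a pair $(x,z)$ with $x\in\{0,1\}$. Write $Q^q$ for the law of the record obtained by replacing $x$ with $\bot$, independently, with probability $1-q$. For a law $L$ on records, put $q_L=L(v\ne\bot)$ and define
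$$D(L,\theta)=\min\big\{\mathrm{KL}(L\,\|\,Q^{q_L}) : Q(x=1)\ge\theta\big\},\qquad 0<\theta<1. \tag{2}$$
The minimum allows the reports to depend on the true reward in any way, including through selective reporting. Adding coordinates to $z$ cannot decrease $D$. Byzantine reports therefore cannot cancel the evidence from normal neighbors, and no trimming is needed.

The algorithm runs in epochs $r=1,2,\dots$. In epoch $r$, set
$$m=\lceil r^{2/3}\rceil,\qquad \epsilon=m^{-1/3},\qquad \beta=r+3^Nm\log(m+1).$$
Each normal agent $i$ carries out the following steps.

**Warm-up:** Pull arms $1,\dots,M$ in order, $m$ times each, obtaining averages $\hat\mu_{i,k}$. Let $b_i$ be an arm with the largest average, and let $\theta_i=\hat\mu_{i,b_i}-3\epsilon$. Unless $0<\hat\mu_{i,k}<\theta_i$ for all $k\ne b_i$, use rate 0 throughout the next step and certify nothing in this epoch. Then pull $b_i$ for $N$ rounds, which Schedule C below uses for messages.

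**Auditing:** Each arm $k$ in turn is given $m$ batches of $m$ rounds. Before each batch, choose a rate $p_i\in[0,1]$ according to the schedule, with $p_i=0$ if $k=b_i$. In each round, with probability $p_i$, pull arm $k$ and report the reward to all out-neighbors. Otherwise pull $b_i$ and report $\bot$. The round's record consists of the agent's own report and those it receives, with missing or malformed reports read as $\bot$.

The *score* of a batch is $D(\hat L,\theta_i)$, where $\hat L$ is the empirical law of its $m$ records. The *evidence* against arm $k$ is $m$ times the sum of its scores so far in this epoch. Arm $k$ is *cleared* once the evidence reaches $\beta$.

**Confirming:** Pull $b_i$ another $m^3$ times. *Certify* $b_i$ if the average of these pulls is at least $\theta_i+\epsilon$ and every other arm has been cleared.

**Decision Making:** This step lasts $T_r=\lceil e^{r^2/2-r}\rceil$ rounds. If one arm was certified in all of the epochs $\lceil\sqrt r\rceil,\dots,r$, pull it throughout. Otherwise run a fresh copy of UCB1.

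It remains to choose the rates. We use three schedules, each restarted for every arm and epoch.

**Schedule A [Fair Coins].** Use rate $1/2$ until the arm is cleared, and rate 0 afterwards.

**Schedule B [Taking Turns].** The parameters are two locally Lipschitz functions $q(\mu,\theta)\in(0,1]$ and $\psi(\mu,\theta)\in(0,\mathrm{kl}(\mu,\theta)]$ on $0<\mu<\theta<1$. Agent $i$ evaluates them at $(\hat\mu_{i,k},\theta_i)$. The batches are assigned cyclically to agents $1,\dots,N$ as their *turns*. Until the arm is cleared, agent $i$ uses rate 1 in its own turns and rate $q$ in the turns of neighbors it has not dropped. In all other batches it uses rate 0. It drops a neighbor after a turn of that neighbor scores below $\psi-\epsilon^{1/4}$.

The third schedule needs more notation. For $p\in[0,1]^{\mathcal H}$, suppose each normal agent $j$ independently pulls arm $k$ with probability $p_j$ and reports truthfully. Let $L_{i,k}(p)$ be the law of agent $i$'s record, restricted to its normal neighbors, and put
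$$I_{i,k}(p)=D(L_{i,k}(p),\mu_1).$$
A *plan* $\xi$ is a finite list of atoms $(w_s,p^s)$, with weights $w_s\ge0$ and rate vectors $p^s$. Write $\xi[g]=\sum_sw_s\,g(p^s)$, and define
$$c_k(\mathcal H)=\inf\Big\{\sum_{i\in\mathcal H}\xi[p_i]\ :\ \xi[I_{i,k}]\ge1\ \text{ and }\ \xi[p_i]\le 1/d_k\ \text{ for all }i\in\mathcal H\Big\}. \tag{3}$$
The first constraint gives each agent enough evidence, and the second is safety. The plan in which each agent works alone is feasible, so $c_k(\mathcal H)\le|\mathcal H|/d_k$.

**Schedule C [Planning].** After the warm-up, the agents flood their neighbor lists and warm-up rewards. Agent $i$ lets $\hat{\mathcal H}$ consist of itself and the agents whose data it has received. It computes $\hat I_j$ like $I_{j,k}$, using $\hat{\mathcal H}$, the empirical joint law of the warm-up rewards, and $\theta_j$ in place of $\mathcal H$, $P_k$ and $\mu_1$. Among plans with at most $2N+1$ atoms and total weight at most $\epsilon^{-1/4}$, it minimizes $\sum_j\xi[p_j]$ subject to
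$$\xi[\hat I_j]\ge1-\epsilon^{1/4},\qquad \xi[p_j]\le \frac1{\mathrm{kl}(\hat\mu_{j,k},\theta_j)}+\epsilon^{1/4}\qquad(j\in\hat{\mathcal H}). \tag{4}$$
Ties are broken lexicographically. If the program is ill-defined or infeasible, the agent takes the empty plan. For $s=1,2,\dots$ it uses rate $p_i^s$ for $\lfloor w_sr/m\rfloor$ batches. After that it uses rate 1 until the arm is cleared, and then rate 0.

**Remark 1 (Communication Cost).** Under Schedules A and B, each message is one of three symbols, and only $O(M(\log T)^{7/6})$ of the first $T$ rounds carry messages. No schedule uses the horizon or a bound on $|\mathcal F|$.

## 4 Optimal Regret in Presence of Arbitrarily Many Byzantine Agents

We start with matching lower and upper bounds.

**Theorem 1 (Lower Bound).** *Fix any graph, instance and Byzantine set. Under the silent attack, every safe protocol satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_{k\ne1}\Delta_k\,c_k(\mathcal H).$$
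*Moreover, if $i\in\mathcal H$ is not linked on arm $k\ne1$, then $\mathbf E\,n_{i,k}(T)/\log T\to1/d_k$.*

The theorem includes the case $\mathcal F=\emptyset$, so the mere possibility of an attack imposes this cost. It also covers protocols that relay messages. An unlinked agent gains nothing even if its rewards equal those of a normal agent two hops away.

**Theorem 2 (Upper Bound).** *Consider the bound*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k\ne1}\Delta_k\,c_k(\mathcal H). \tag{5}$$

*(a) For every graph, instance and Byzantine set, some safe protocol satisfies (5) against every attack.*

*(b) Schedule C is safe. Under the silent attack, it satisfies (5) for every instance and every $\mathcal F$ such that $\mathcal H$ induces a disjoint union of strongly connected graphs. This condition always holds when $\mathbb G$ is undirected.*

Thus $\sum_k\Delta_kc_k(\mathcal H)$ is exactly the best constant that a safe protocol can guarantee against all attacks. The protocol in (a) is tuned to the given instance and $\mathcal F$, although it is safe for all of them. The protocol in (b) is given neither. The next two theorems concern protocols that are given neither and face arbitrary attacks.

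**Theorem 3 (Per-agent Outperformance).** *Schedule A is safe. If $i\in\mathcal H$ is linked on some suboptimal arm, then there is $\delta>0$ such that, against every attack,*
$$\limsup_{T\to\infty}R_i(T)/\log T\le\Lambda-\delta .$$

By Theorems 1 and 3, a safe protocol can guarantee agent $i$ a constant below $\Lambda$ if and only if $i$ is linked on a suboptimal arm. Suppose, for example, that any two adjacent agents have dependent rewards and that each agent has at most $f$ Byzantine neighbors. Then $f+1$ neighbors suffice for every normal agent to gain, without knowledge of $f$. Fewer do not suffice, since they could all be silent.

The gain can be large. A *clique* is a set of agents each of which is a neighbor of all the others.

**Theorem 4 (Network Outperformance).** *Schedule B is safe for every choice of $q$ and $\psi$. For every clique $\mathcal S$ of $h$ normal agents, the following hold against every attack.*

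*(a) Take $q=\frac{\theta-\mu}{\theta(1-\mu)}$ and $\psi=\mathrm{kl}(\mu,\theta)$, and write $q_k=q(\mu_k,\mu_1)$. If the members of $\mathcal S$ have identical rewards, then*
$$\limsup_{T\to\infty}\frac{\sum_{i\in\mathcal S}R_i(T)}{\log T}\le\sum_{k\ne1}\frac{\Delta_k}{d_k}\big(1+(h-1)q_k\big)\le\Lambda+2(M-1)(h-1). \tag{6}$$
*If also $\mathcal S=\mathcal H$, the middle expression is at most $\min\{3,\ 1+(h-1)\max_kq_k\}$ times the optimal constant.*

*(b) Fix $\eta\ge0$, and take $q=\min\{1,\eta+\theta-\mu\}$ and $\psi=(\theta-\mu)^2/8$. If on each arm the rewards of any two members differ with probability at most $\eta$, then*
$$\limsup_{T\to\infty}\frac{\sum_{i\in\mathcal S}R_i(T)}{\log T}\le8\sum_{k\ne1}\Big(\frac{1+h\eta}{\Delta_k}+h\Big).$$

As the gaps shrink with $\mu_1$ fixed, $q_k\to0$. The speedup in (a) over the non-cooperative constant $h\Lambda$ then tends to $h$, as if the clique's members knew that they could trust one another.

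Our one restriction on the adversary cannot be removed.

**Proposition 1 (Secrecy Is Necessary).** *Suppose a protocol satisfies (1) even when Byzantine messages may depend on the current round's coins. Then, for every instance and under the silent attack, $R_i(T)/\log T\to\Lambda$ for all $i\in\mathcal H$.*

Appendix B compares these results with earlier bounds, and Appendix C contains the proofs.

**Sketch of Proofs:** For the lower bound, we make arm $k$ optimal and let all neighbors of agent $i$ be Byzantine. They simulate the original network, drawing false rewards from a minimizer in (2). Agent $i$ then gains information at a rate of essentially $I_{i,k}(p(t))$, where $p(t)$ lists the conditional pull probabilities, and it needs $\log T$ in total. For the upper bounds, convexity shows that no attack can clear the best arm except with small probability. Monotonicity of $D$ shows that no attack can push the score of a suboptimal arm much below $I_{i,k}(p)$. What remains is to count batches under each schedule.

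### 4.1 Time-varying Random Graphs

Now let the graphs $\mathbb G(t)$ be i.i.d. and independent of the rewards and coins. Records have a coordinate for every other agent, which is $\bot$ when the arc is absent.

**Theorem 5 (Per-agent Outperformance).** *Schedule A remains safe. The conclusion of Theorem 3 holds for $i\in\mathcal H$ whenever there are $j\in\mathcal H\setminus\{i\}$ and $k\ne1$ such that the arc $(j,i)$ has positive probability and $X_{i,k}(t)$, $X_{j,k}(t)$ are dependent.*

The gain has order $\log T$ however rarely the arc appears.

## 5 Numerical Evaluation

We evaluate the coefficients of $\log T$ for the means $0.5, 0.45, 0.4, 0.3$ used in [1], on a complete graph with identical rewards. The entries come from the formulas, not from simulation, and they do not depend on the number of Byzantine agents. The last column uses Theorem 1 and (12) below.

| Normal agents | No cooperation | Schedule B, from (6) | Lower bound |
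|---|---|---|---|
| 2 | 34.8 | 22.2 | 17.4 |
| 4 | 69.5 | 32.0 | 18.3 |
| 8 | 139.0 | 51.4 | 24.1 |

## 6 Conclusion

Without a bound on the number of Byzantine agents, a neighbor is useful only to the extent that its reports can be checked. Dependence between rewards makes checking possible, and program (3) gives its exact value. Our results are asymptotic and concern Bernoulli rewards. Their lower-order terms are large and grow exponentially with $N$. We leave open whether a single protocol can attain (5) for all Byzantine sets and all attacks simultaneously.

## Appendix A. Related Work

Byzantine agents in stochastic bandits are studied in [1, 2, 6, 7]. Awerbuch and Kleinberg [8] showed earlier that agents facing common nonstochastic costs can cooperate despite many dishonest participants, with regret polynomial in the horizon. An adversary that sees the rewards but not the current randomized choice is standard in the corruption literature [9]. Shi [10] studies verification in cooperative bandits, where it means a budget of uncorrupted observations.

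That checking can be cheaper than estimating is well known. It separates comparison audits from ballot polling in elections [11], and it motivates interactive proofs for learning [12]. Correcting untrusted predictions with randomly sampled labels is the basis of augmented inverse-probability weighting [13] and prediction-powered inference [14]. The estimator in the proof of Theorem 4(b) is the one from [13].

For a single learner, Verma and Hanawal [15] use correlated control variates to reduce regret. Ao et al. [16] identify the best arm from biased proxies and selective audits, with asymptotically optimal cost for finite model families. Their proxies follow a fixed law. Here the reports are chosen adversarially, truthful reports cost their senders regret, and every agent is both a source and an auditor.

The convexity step in Lemma 3 comes from adversarial hypothesis testing [17] and the theory of e-values [18]. The lower bound combines the change-of-measure method [3, 19, 20] with a simulation argument in the tradition of [21]. To our knowledge, the dependence criterion, the characterization (3) and the bound (6) are new.

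## Appendix B. Comparison With Existing Literature

The variance factor in [1] always exceeds $1/4$, so its bound improves on that of UCB1 by less than a factor of four. Its strict improvement concerns the network total and assumes $3f+1$ neighbors with $f$ known. The bounds in [2] improve with the neighborhood size, but they have order $\log^2T$ and need a known normal majority. With dependent rewards, Theorem 3 takes every linked agent below the optimal single-agent constant, and Theorem 4 gives a speedup approaching $h$. Neither assumes anything about the number of Byzantine agents. On the other hand, [1, 2] give finite-time bounds for general bounded rewards, and they obtain gains for independent rewards by using their bound on that number.

Vial, Shakkottai and Srikant [6] obtain gains with independent rewards and without a normal majority. This is consistent with Theorem 1. They assume that the best arm is initially assigned to some normal agent, and an agent surrounded by Byzantine neighbors may never pull it. Their protocols therefore do not satisfy (1).

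## Appendix C. Analysis

We use two standard bounds. The average of $n$ i.i.d. variables in $[0,1]$ exceeds its mean by $\epsilon$ with probability at most $e^{-2n\epsilon^2}$, and likewise for the lower tail [22]. In $n$ rounds, UCB1 pulls a suboptimal arm $k$ at most $8\Delta_k^{-2}\log n+1+\pi^2/3$ times in expectation [4].

**Lemma 1.** *(a) Deleting coordinates of $z$ does not increase $D(L,\theta)$.*

*(b) For $c\in(0,1/2)$ there is $K=K(N,c)$ such that, for $\theta,\theta'\in[c,1-c]$, we have $D(L,\theta)\le K$, and $|D(L,\theta)-D(L',\theta')|\le K\sqrt\delta$ whenever $\|L-L'\|_\infty\le\delta$ and $|\theta-\theta'|\le\delta$.*

*(c) If a function $e\ge0$ has mean at most 1 under $Q^{q_L}$ for every $Q$ feasible in (2), then $D(L,\theta)\ge\mathbf E_L\log e$.*

**Proof of Lemma 1:** Part (a) is the data-processing inequality, since a marginal of a feasible $Q$ is feasible. For (c), let $W=Q^{q_L}$ attain (2). Jensen's inequality gives $\mathbf E_L\log e-\mathrm{KL}(L\|W)\le\log\mathbf E_We\le0$.

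For (b), put $Q[x,z]=Q(x,z)$ and $Q[\bot,z]=Q(0,z)+Q(1,z)$. With $\mathrm{Ent}$ denoting entropy,
$$D(L,\theta)=\mathrm{Ent}(\mathrm{Ber}(q_L))-\mathrm{Ent}(L)+\min_Q\sum_oL(o)\log\frac1{Q[o]},$$
where $o$ ranges over at most $3^N$ records. The entropy terms are bounded and Hölder continuous with exponent $1/2$. Let $Q_0$ be the product of $\mathrm{Ber}(1-c/2)$ and the uniform law on $z$. It is feasible and has $Q_0[o]\ge3^{-N}c/2$, so $D$ is bounded.

We may now assume $\delta\le c/4$. Let $Q$ be optimal for $(L,\theta)$, and put $s=2\delta/c$ and $Q'=(1-s)Q+sQ_0$. Then $Q'(x=1)\ge\theta+\delta\ge\theta'$ and $Q'[o]\ge3^{-N}\delta$. Hence
$$\sum_oL'(o)\log\frac1{Q'[o]}\le\sum_oL(o)\log\frac1{Q[o]}+\log\frac1{1-s}+3^N\delta\log\frac{3^N}\delta .$$
The last two terms are $O(\sqrt\delta)$. Exchanging the two pairs completes the proof. ∎

**Lemma 2.** *Let $i\in\mathcal H$, $k\ne1$ and $\ell_k=(1-\mu_k)\log\frac{1-\mu_k}{1-\mu_1}$.*

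*(a) $I_{i,k}(p)\ge p_id_k$. Equality holds if $i$ is not linked on $k$. The inequality is strict if $i$ is linked on $k$ and $p\in(0,1)^{\mathcal H}$.*

*(b) $I_{i,k}(p)\le p_i\ell_k$.*

*(c) For $\theta\in(\mu_1,1)$, $D(L_{i,k}(p),\theta)\le I_{i,k}(p)+p_i\log\frac{1-\mu_1}{1-\theta}$.*

**Proof of Lemma 2:** Let $\Pi$ be the joint law of $x=X_{i,k}(t)$ and the normal neighbors' reports $z$. Then $L_{i,k}(p)=\Pi^{p_i}$, and the objective in (2) equals
$$p_i\,\mathrm{KL}(\Pi\|Q)+(1-p_i)\,\mathrm{KL}(\Pi_z\|Q_z), \tag{7}$$
where the subscript denotes the $z$-marginal.

(a) For $Q(x=1)\ge\mu_1$, the chain rule gives
$$\mathrm{KL}(\Pi\|Q)=\mathrm{kl}(\mu_k,Q(x=1))+\sum_x\Pi(x)\,\mathrm{KL}\big(\Pi(\cdot|x)\,\|\,Q(\cdot|x)\big)\ge d_k .$$
If $i$ is not linked, then $x$ and $z$ are independent, and $Q=\mathrm{Ber}(\mu_1)\times\Pi_z$ makes (7) equal to $p_id_k$.

Conversely, suppose (7) equals $p_id_k$ with $0<p_i<1$. Then $Q(x=1)=\mu_1$, $Q(\cdot|x)=\Pi(\cdot|x)$ for both values of $x$, and $Q_z=\Pi_z$. Therefore
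$$0=Q_z-\Pi_z=\Delta_k\big(\Pi(\cdot|1)-\Pi(\cdot|0)\big),$$
so $z$ is independent of $x$. If all $p_j>0$, the event that every normal neighbor pulls has positive probability and is independent of the rewards. Conditioning on it shows that $i$ is not linked.

(b), (c) Modify a law $Q$ by resetting $x$ to 1 with probability $s$. This preserves $Q_z$, multiplies each $Q(0,z)$ by $1-s$, and does not decrease any $Q(1,z)$. So (7) grows by at most $p_i(1-\mu_k)\log\frac1{1-s}$. For (b), apply this to $Q=\Pi$ with $1-s=\frac{1-\mu_1}{1-\mu_k}$. For (c), apply it to a minimizer defining $I_{i,k}(p)$ with $1-s=\frac{1-\theta}{1-\mu_1}$. ∎

**Lemma 3.** *Under any schedule and attack, and conditionally on all earlier epochs, a normal agent certifies a suboptimal arm in epoch $r$ with probability at most $e^{-r}$.*

**Proof of Lemma 3:** Condition also on the warm-up. We may assume that $b_i\ne1$ and that the agent passed the warm-up check, so $0<\theta_i<1$. If $\theta_i>\mu_1$, confirmation succeeds with probability at most $e^{-2m^3\epsilon^2}\le e^{-r}$. So assume $\theta_i\le\mu_1$. We bound the probability that arm 1 is cleared.

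Consider a batch for arm 1 with rate $p_i$. In each round, given the past, the agent's coin is independent of the pair formed by $X_{i,1}(t)$ and the incoming reports. The conditional law of the record therefore lies in the compact convex set
$$\mathcal W=\{Q^{p_i}:Q(x=1)\ge\theta_i\}.$$

Fix a possible value $L$ of $\hat L$, and let $W$ minimize $\mathrm{KL}(L\|\cdot)$ over $\mathcal W$. The minimum is finite, because some feasible $Q$ has full support. It is at least $D(L,\theta_i)$, because
$$\mathrm{KL}(L\|Q^{p_i})=\mathrm{KL}(L\|Q^{q_L})+\mathrm{kl}(q_L,p_i).$$
Let $e=L/W$ on the support of $L$, and $e=0$ elsewhere. For $W'\in\mathcal W$, the right derivative of $\mathrm{KL}(L\|(1-s)W+sW')$ at $s=0$ is $1-\mathbf E_{W'}e$, and it is nonnegative by optimality. So the product of $e$ over the batch's records has conditional mean at most 1.

On the event $\hat L=L$, this product equals $e^{m\,\mathrm{KL}(L\|W)}$. That event therefore has conditional probability at most $e^{-mD(L,\theta_i)}$. Summing over the possible values of $\hat L$ gives
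$$\mathbf E\big[e^{mD(\hat L,\theta_i)}\mid\text{past}\big]\le(m+1)^{3^N}.$$
Iterating over the $m$ batches, the exponential of the final evidence has mean at most $(m+1)^{3^Nm}=e^{\beta-r}$. Evidence never decreases, so Markov's inequality completes the proof. ∎

We next define a good event $\Omega_r$. It requires each of the following quantities in epoch $r$ to be within $\epsilon$ of its true value, in every entry:

- the warm-up averages, and the empirical law of each arm's warm-up reward vectors;
- the confirmation averages of the normal agents;
- for each batch and each $i\in\mathcal H$, the empirical law of $i$'s records restricted to its normal neighbors.

Given the start of a batch, the rates $p$ are fixed, and the restricted records are i.i.d. with law $L_{i,k}(p)$ whatever the attack. Hoeffding's inequality and a union bound give
$$\mathbf P(\Omega_r^c)=O\big(me^{-2m^{1/3}}\big).$$
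Here and in the upper-bound proofs, asymptotic notation refers to $r\to\infty$ and is uniform over attacks and sample paths.

On $\Omega_r$, for large $r$, every normal agent passes the warm-up check and has $b_i=1$ and $\mu_1-4\epsilon\le\theta_i\le\mu_1-2\epsilon$. Its confirmation average is then at least $\theta_i+\epsilon$. By Lemmas 1 and 2, its score in every batch for an arm $k\ne1$ satisfies
$$K\ \ge\ \text{score}\ \ge\ I_{i,k}(p)-O(\sqrt\epsilon)\ \ge\ p_id_k-O(\sqrt\epsilon). \tag{8}$$
In particular, the evidence at the moment of clearing is at most $\beta+Km=(1+o(1))r$. Note also that $r/m\le\sqrt m$.

Define the *load* $\lambda_{i,k}$ as $m$ times the sum of agent $i$'s rates for arm $k$ in the epoch.

**Lemma 4.** *Let $\mathcal S\subseteq\mathcal H$ and $k\ne1$. Suppose that on $\Omega_r$, for large $r$, every normal agent clears every suboptimal arm and $\sum_{i\in\mathcal S}\lambda_{i,k}\le(c+o(1))r$. Then*
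$$\limsup_{T\to\infty}\sum_{i\in\mathcal S}\frac{\mathbf E\,n_{i,k}(T)}{\log T}\le c.$$

**Proof of Lemma 4:** Consider first the decision step of epoch $r$. By Lemma 3, an agent commits to a suboptimal arm with probability at most
$$\exp\Big(-\sum_{s=\lceil\sqrt r\rceil}^rs\Big)\le e^{-r^2/2+r/2}.$$
Multiplied by $T_r$, this is summable in $r$.

For large $r$, the agent runs UCB1 only if some $\Omega_s$ with $\sqrt r\le s\le r$ fails. This has probability $O(r^2e^{-2r^{1/9}})$, and UCB1 then makes $O(r^2)$ suboptimal pulls in conditional expectation. So all decision steps together contribute $O(1)$ expected pulls of arm $k$.

The other steps of epoch $r$ last $O(m^3)$ rounds. They contribute at most
$$\sum_{i\in\mathcal S}\big(m+\mathbf E\lambda_{i,k}\big)+O(m^3)\,\mathbf P(\Omega_r^c)\le(c+o(1))r .$$
If time $T$ lies in epoch $\rho$, then $T\ge T_{\rho-1}$, so $\rho^2/2\le(1+o(1))\log T$. Summing over $r\le\rho$ proves the lemma. ∎

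We can now prove the theorems.

**Proof of Theorem 1:** Fix $i\in\mathcal H$ and $k\ne1$. Let $\mathbf P_0$ describe the given instance under the silent attack. The *transcript* lists the coins and observed rewards of all agents in $\mathcal H$. It determines their selections and messages.

Given the transcript before round $t$, the selections in round $t$ are independent. Let $p_j(t)$ be the conditional probability that $a_j(t)=k$. Let $O_t=(v,z)$ list the arm-$k$ rewards of $i$ and its normal neighbors, with $\bot$ for those that select another arm. Its conditional law is $L_{i,k}(p(t))$. We append $O_t$ to the transcript.

Fix $\theta\in(\mu_1,1)$ and define a second experiment $\mathbf P_1$. Replace $P_k$ by $\mathrm{Ber}(\theta)^{\otimes N}$, so that arm $k$ is the unique best arm, and let the Byzantine set be $\mathcal N_i$. Those in $\mathcal N_i\cap\mathcal F$ remain silent. The others maintain a fictitious transcript for $\mathcal H$, in which agent $i$'s entries are the real ones. In round $t$ they proceed as follows.

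1. They compute $p(t)$ from the fictitious transcript, and choose $Q$ with $Q(x=1)=\theta$ and
$$\mathrm{KL}\big(L_{i,k}(p(t))\,\|\,Q^{p_i(t)}\big)\le D(L_{i,k}(p(t)),\theta)+2^{-t}.$$
2. They observe $x=X_{i,k}(t)$ and draw $z$ from $Q(\cdot|x)$.
3. For each $j\in\mathcal N_i\cap\mathcal H$ with $z_j\ne\bot$, they draw a coin conditioned on $a_j(t)=k$ and assign the reward $z_j$. If $z_j=\bot$, they draw a coin conditioned on $a_j(t)\ne k$ and assign the true reward of the selected arm. They send $i$ the message that the protocol prescribes for $j$.
4. After the round, they learn $i$'s coin and reward. They draw the remaining entries for round $t$ from their $\mathbf P_0$-conditional law given the entries already fixed.

The law in step 1 exists: by convexity of (7), mixing a minimizer with $\Pi$ brings $Q(x=1)$ down to $\theta$ at no cost. Taking the first suitable member of a fixed countable dense set makes the choice measurable. If a step conditions on a null event, the entries drawn so far have probability zero under $\mathbf P_0$. The attack then continues arbitrarily, which does not affect $\mathrm{KL}(\mathbf P_0\|\mathbf P_1)$. Steps 1–3 use no current coin of a normal agent, so this is a legitimate attack.

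Under $\mathbf P_1$, the conditional law of $O_t$ is $Q^{p_i(t)}$. Given the earlier transcript and $O_t$, the rest of round $t$ has the same law in both experiments. Indeed, in both, the coins of $i$ and of $\mathcal N_i\cap\mathcal H$ are independent and conditioned only on whether they select $k$. The reward vectors of the other arms are independent of these coins and keep their original laws. Step 4 handles the remaining entries.

The chain rule and Lemma 2(a),(c) now give, for the transcripts up to time $T$,
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_1)\le1+\Big(1+\frac1{d_k}\log\frac{1-\mu_1}{1-\theta}\Big)\,\mathbf E_0\sum_{t\le T}I_{i,k}(p(t)).$$

Let $A=\{n_{i,k}(T)\le T/2\}$. Safety and Markov's inequality give $\mathbf P_0(A)\to1$ and $\mathbf P_1(A)=O(T^{-1}\log T)$. By data processing,
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_1)\ge\mathbf P_0(A)\log\frac1{\mathbf P_1(A)}-\log2\ge(1-o(1))\log T. \tag{9}$$
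Letting $T\to\infty$ and then $\theta\downarrow\mu_1$, we obtain
$$\liminf_{T\to\infty}\frac1{\log T}\,\mathbf E_0\sum_{t\le T}I_{i,k}(p(t))\ge1 . \tag{10}$$
Since $\mathbf E_0\sum_{t\le T}p_i(t)=\mathbf E_0n_{i,k}(T)$, the claim about unlinked agents follows from (10), Lemma 2(a) and (1).

The experiment $\mathbf P_0$ does not depend on $i$ or $k$, so (10) holds for all of them together. The map $p\mapsto(p_i,I_{i,k}(p))_{i\in\mathcal H}$ is continuous, so the convex hull of its image is compact. Hence for each $T$ there is a plan $\xi$ with
$$\xi[p_i]=\frac{\mathbf E_0n_{i,k}(T)}{\log T},\qquad \xi[I_{i,k}]=\frac{\mathbf E_0\sum_{t\le T}I_{i,k}(p(t))}{\log T}\qquad(i\in\mathcal H).$$

Fix $\delta>0$. For large $T$, we have $\xi[p_i]\le(1+\delta)/d_k$ and $\xi[I_{i,k}]\ge1-\delta$. Divide all weights by $1+\delta$ to obtain $\xi'$, which satisfies $\xi'[p_i]\le1/d_k$ and $\xi'[I_{i,k}]\ge1-2\delta$. For each $i$, add an atom in which only $i$ pulls, at rate 1, with weight
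$$\min\{2\delta/d_k,\ 1/d_k-\xi'[p_i]\}.$$
Either this adds at least $2\delta$ to $\xi'[I_{i,k}]$, or it raises $\xi'[p_i]$ to $1/d_k$. In both cases Lemma 2(a) shows that the new plan is feasible in (3). Thus
$$c_k(\mathcal H)\le\sum_{i\in\mathcal H}\frac{\mathbf E_0n_{i,k}(T)}{\log T}+\frac{2N\delta}{d_k}.$$
Multiply by $\Delta_k$, sum over $k$, and let $T\to\infty$ and then $\delta\to0$. ∎

**Proof of Proposition 1:** Use the same two experiments. The Byzantine agents now see $i$'s current coin and reward before sending. They draw all other entries of the round from their $\mathbf P_0$-conditional law given these and the earlier transcript. The chain rule gives $\mathrm{KL}(\mathbf P_0\|\mathbf P_1)=\mathbf E_0n_{i,k}(T)\,\mathrm{kl}(\mu_k,\theta)$. Apply (9), let $\theta\downarrow\mu_1$, and combine with (1). ∎

In the remaining proofs we fix $k\ne1$ and work on $\Omega_r$ with $r$ large.

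**Proof of Theorem 2:** We first show that Schedule C is safe. Whatever data agent $i$ receives, its plan has total weight at most $\epsilon^{-1/4}$ and satisfies $\xi[p_i]\le1/d_k+o(1)$. The plan therefore occupies at most $\epsilon^{-1/4}r/m=o(m)$ batches, and its load $\lambda'$ is at most $(1+o(1))r/d_k$.

The error terms in (8) cost $O(\epsilon^{1/4}r)=o(r)$ evidence over these batches. So the plan yields evidence at least $d_k\lambda'-o(r)$. Each later batch at rate 1 adds at least $m(d_k-o(1))$. The arm is therefore cleared within $o(m)$ batches, with total load at most $(1+o(1))r/d_k$. Lemma 4 gives (1).

For the rest of (b), consider the silent attack. All agents in one component of the graph induced by $\mathcal H$ hold the same data, so they compute the same plan $\xi$. By Lemma 1(b),
$$\sup_p|\hat I_j(p)-I_{j,k}(p)|=O(\sqrt\epsilon).$$
With (4) and the weight bound, this gives $\xi[I_{j,k}]\ge1-O(\epsilon^{1/4})$. By (8), the plan gives each member evidence at least $r-o(r)$, so the later batches add load $o(r)$.

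Now fix any plan $\xi^0$ feasible in (3). By Carathéodory's theorem we may assume it has at most $2N+1$ atoms. Its projection onto each component is feasible for that component's program when $r$ is large, because the estimation errors are $O(\sqrt\epsilon)$ and the slack in (4) is $\epsilon^{1/4}$. Summing over components,
$$\sum_{i\in\mathcal H}\lambda_{i,k}\le r\sum_{i\in\mathcal H}\xi^0[p_i]+o(r).$$
Apply Lemma 4 and take the infimum over $\xi^0$.

For (a), solve the program of Schedule C in advance for each epoch, using the given $\mathcal H$, $I_{j,k}$ and $d_k$ in place of the estimates. Agent $i$ follows the resulting plan if $i\in\mathcal H$ and $\xi[p_i]\le1/\mathrm{kl}(\hat\mu_{i,k},\theta_i)+2\epsilon^{1/4}$. Otherwise, or if no plan was prepared for the arm, it uses the empty plan. The safety argument above applies to every instance and Byzantine set. For the given ones, all normal agents follow the same plan on $\Omega_r$. Since (8) holds under every attack, the preceding argument gives (5). ∎

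**Proof of Theorem 3:** By (8), each batch up to clearing adds evidence at least $m(d_k/2-o(1))$. Clearing thus takes $O(r/m)=o(m)$ batches. Summing (8) over them gives $d_k\lambda_{i,k}\le(1+o(1))r$, and Lemma 4 gives safety.

Suppose $i$ is linked on $k$. By Lemma 2(a),
$$\gamma=I_{i,k}(\tfrac12,\dots,\tfrac12)-d_k/2>0.$$
Scores are at most $K$, so every normal agent uses rate $1/2$ in the first $\lfloor r/(Km)\rfloor$ batches. Using the middle bound of (8) in these batches gives
$$d_k\lambda_{i,k}+\gamma r/K\le(1+o(1))r.$$
Lemma 4, together with safety on the other arms, yields the claim with $\delta=\Delta_k\gamma/(Kd_k)$. ∎

**Proof of Theorem 4:** An agent has a turn every $N$ batches, so by (8) it clears the arm within $O(r/m)$ batches. Summing (8) gives $d_k\lambda_{i,k}\le(1+o(1))r$, and safety follows from Lemma 4.

Write $q$ and $\psi$ for the values at $(\mu_k,\mu_1)$. The agents' estimates differ from these by $O(\epsilon)$. For distinct $i,j\in\mathcal S$, let $J_{ij}$ be the law of $i$'s record restricted to $j$, when $i$ uses rate $q$ and $j$ uses rate 1. We will verify in both cases that
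$$D(J_{ij},\mu_1)\ge\psi. \tag{11}$$

Assume (11) for now, and call a batch *active* for an agent if its rate is positive. By Lemma 1(a),(b), when $i$ audits an active turn of $j$, its score is at least $\psi-O(\sqrt\epsilon)$. So no member drops another member that has not yet cleared the arm.

Up to and including its clearing batch, an agent can have at most $n_0=(1+o(1))r/(m\psi)$ batches with score at least $\psi-2\epsilon^{1/4}$. All its active batches have such a score, except for at most $N$ after which it drops a neighbor. For its own turns this uses $\psi\le d_k$. Each member thus has at most $n_0+N$ active batches.

Next, consider a member that clears last. It owns or audits every turn in which a member pulls at rate 1 as the owner, and each such turn gives it a score of at least $\psi-2\epsilon^{1/4}$. There are therefore at most $n_0$ such turns in the whole clique. Hence
$$\sum_{i\in\mathcal S}\lambda_{i,k}\le(1+o(1))\,m\big[(1-q)n_0+qh(n_0+N)\big]=(1+o(1))\,\frac{1+(h-1)q}{\psi}\,r .$$
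By Lemma 4, this gives the first inequality in (6) and the bound in (b).

*Verification of (11) in case (a).* Let $e(v,z)=0$ if $z=\bot$ or $v\notin\{z,\bot\}$. Otherwise let $e=\mu_k/\mu_1$ if $z=1$, and $e=(1-\mu_k)/(1-\mu_1)$ if $z=0$. The choice of $q$ gives
$$(1-q)\,\frac{1-\mu_k}{1-\mu_1}=\frac{\mu_k}{\mu_1}.$$
So under $Q^q$, whatever the report, the conditional mean of $e$ is at most $\mu_k/\mu_1$ when $x=1$. It is at most $(1-\mu_k)/(1-\mu_1)$ when $x=0$. The mean of $e$ is therefore at most 1 whenever $Q(x=1)\ge\mu_1$. Under $J_{ij}$ there are no mismatches, and $\mathbf E\log e=d_k$. Lemma 1(c) gives (11).

*Verification of (11) in case (b).* Let $y=\mathbf 1\{z=1\}$. Set $\hat x=y$ if $v=\bot$, and $\hat x=y+(v-y)/q$ otherwise. Put $e=1+\frac{\Delta_k}4(\mu_1-\hat x)$. Since $\hat x\le1/q$ and $q\ge\Delta_k$, we have $e\ge3/4$. Under $Q^q$, the mean of $\hat x$ is $Q(x=1)$, so the mean of $e$ is at most 1 for feasible $Q$. Under $J_{ij}$, we have $\mathbf E(\mu_1-\hat x)=\Delta_k$ and
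$$\mathbf E(\mu_1-\hat x)^2=\mathbf E(\mu_1-x)^2+\frac{1-q}q\,\mathbf P(x\ne y)\le2 .$$
Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, it follows that $\mathbf E\log e\ge\Delta_k^2/4-\Delta_k^2/8=\psi$. Lemma 1(c) gives (11).

*The remaining claims in (a).* Chebyshev's integral inequality, applied to the increasing functions $u-\mu_k$ and $1/(1-u)$, gives
$$d_k=\int_{\mu_k}^{\mu_1}\frac{u-\mu_k}{u(1-u)}\,du\ge\frac{\Delta_k}{2\mu_1}\int_{\mu_k}^{\mu_1}\frac{du}{1-u}=\frac{q_k\ell_k}2 .$$
Also $\ell_k\ge\Delta_k$, because $\log u\ge1-1/u$. So $\Delta_kq_k/d_k\le2$, which is the second inequality in (6).

Finally, let $\mathcal S=\mathcal H$. In (2), take for $Q$ the law produced by truthful reports of a common $\mathrm{Ber}(\mu_1)$ reward. The divergence equals $d_k$ times the probability that some member pulls the arm. Hence $I_{i,k}(p)\le d_k\sum_jp_j$. Together with Lemma 2(b), this gives
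$$c_k(\mathcal H)\ge\max\{1/d_k,\ h/\ell_k\}. \tag{12}$$
The first term yields the factor $1+(h-1)\max_kq_k$. The factor 3 follows from
$$\frac{1+(h-1)q_k}{d_k}\le\frac1{d_k}+\frac{2h}{\ell_k}\le3c_k(\mathcal H).\qquad∎$$

**Proof of Theorem 5:** Include the random arcs in the definition of $L_{i,k}(p)$, with coordinates indexed by $\mathcal H\setminus\{i\}$. Agent $i$'s coin is still independent of its reward and its incoming reports, so Lemma 3 holds. The restricted records are still i.i.d. within a batch, so (8) and Lemma 4 hold.

At rates $1/2$, the report $z_j$ equals $X_{j,k}(t)$ on an event that has positive probability and is independent of the rewards, and it is $\bot$ otherwise. Hence $z$ is not independent of $X_{i,k}(t)$, and the proof of Lemma 2(a) gives $\gamma>0$. The proof of Theorem 3 now applies unchanged. ∎

## References

[1] J. Zhu, A. Koppel, A. Velasquez, J. Liu. Byzantine-resilient decentralized multi-armed bandits. arXiv:2310.07320, 2023.

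[2] Z. Hu, Y. Wang, C. Chen. Robust decentralized multi-armed bandits: From corruption-resilience to Byzantine-resilience. arXiv:2511.10344, 2025.

[3] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[4] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[5] A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

[6] D. Vial, S. Shakkottai, R. Srikant. Robust multi-agent multi-armed bandits, arXiv:2007.03812, 2020; Robust multi-agent bandits over undirected graphs, arXiv:2203.00076, 2022.

[7] A. Mitra, A. Adibi, G. J. Pappas, H. Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. arXiv:2206.02834, 2022.

[8] B. Awerbuch, R. Kleinberg. Competitive collaborative learning. *Journal of Computer and System Sciences*, 2008.

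[9] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

[10] M. Shi. Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924, 2026.

[11] M. Lindeman, P. B. Stark. A gentle introduction to risk-limiting audits. *IEEE Security & Privacy*, 2012.

[12] S. Goldwasser, G. N. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.

[13] J. M. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 1994.

[14] A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

[15] A. Verma, M. K. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.

[16] R. Ao, H. Chen, S. Gao, H. Li, D. Simchi-Levi. Designing service systems from textual evidence. arXiv:2601.21471, 2026.

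[17] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *ITCS*, 2014.

[18] P. Grünwald, R. de Heide, W. M. Koolen. Safe testing. *Journal of the Royal Statistical Society, Series B*, 2024.

[19] T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

[20] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

[21] M. J. Fischer, N. A. Lynch, M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.

[22] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
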